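\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\vt}{\vartheta}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\EB}{\mathcal{E}}
\newcommand{\CD}{\mathcal{C}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}

\title{No free transfer: a random sample need not be least favorable\\
in the compound decision problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the minimax regret in the empirical Bayes problem, where the
unobserved parameters are a random sample from an unknown distribution, with the
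minimax regret in the compound decision problem, where they are arbitrary. For
normal means, Ritov (2023) passes from the first problem to the second through a
game in which a random sample serves as Nature's maximin strategy. That step
makes no use of normality. We determine what a model-free step can give, for a
bounded target under squared error loss, with all priors allowed.

For every $0<\alpha<1$ and $\alpha/2\le\gamma\le\alpha$ we construct a fixed
model whose empirical Bayes regret is of order $n^{-\alpha}$ and whose compound
regret is of order $n^{-\gamma}$, and we prove that no other $\gamma$ can occur.
In another model the first regret is $O(\log n/n)$, while the second is at least
of order $1/\sqrt n$, and of order $\log n/\sqrt n$ for infinitely many $n$. The
lower bounds hold even if Nature must keep the parameters pairwise independent.
The models are not normal, and they do not contradict the known results for
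bounded normal means.

\medskip\noindent
\emph{Keywords:} Empirical Bayes, compound decision, minimax regret, least
favorable strategy, pairwise independence.
\end{abstract}

\section{Introduction}

Let $\vt_1,\dots,\vt_n$ be hidden points of a parameter set $\Theta$, and given
them, let $Y_i\sim P_{\vt_i}$ be independent. We wish to estimate
$t_i=t(\vt_i)$, for a known target $t:\Theta\to[-1,1]$, with the loss
\[
  \loss=\frac1n\sum_{i=1}^n(\hat t_i-t_i)^2 .
\]
We call $(\Theta,P,t)$ a \emph{model}. The parameter and sample spaces are
standard Borel, estimates take values in $[-1,1]$, and $Y_{[n]}$ stands for
$Y_1,\dots,Y_n$. For a prior $G$ on $\Theta$, the Bayes rule is
$\delta_G(y)=\E_G(t(\vt)\mid Y=y)$, and $R(G)$ is its risk.

There are two classical ways to pose the problem. In the empirical Bayes (EB)
problem of \citet{Robbins56}, the parameters are i.i.d.\ from an unknown $G$.
With $m$ past observations and a current one, $Y_0$, the minimax regret is
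\[
  \EB_m=\inf_\Delta\sup_G
  \Bigl\{\E\bigl(\Delta(Y_{[m]};Y_0)-t_0\bigr)^2-R(G)\Bigr\},
\]
where $G$ runs over all priors. In the compound decision (CD) problem of
\citet{Robbins51}, the parameters are fixed, with empirical distribution $\Gn$,
and the minimax regret is
\[
  \CD_n=\inf_{\hat t_{[n]}}\ \sup_{\vt_{[n]}\in\Theta^n}
  \bigl\{\E\loss-R(\Gn)\bigr\}.
\]

\citet{Ritov23} proposed to deduce the CD theory from the EB theory by a game.
Nature may use any random $\vt_{[n]}$ with $\E\Gn=G$, and the statistician is not
told $G$. For bounded normal means, his Theorem~2.1 states an EB excess risk of
$O_p(\log n/n)$ for the nonparametric maximum likelihood rule. His Theorem~4.1
states that a random sample is asymptotically maximin for Nature and that the EB
conclusion carries over to the game, and his Theorem~4.2 bounds the excess risk
in the game by $O_p(\sqrt{\log n/n})$. The passage from one problem to the other
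rests on the linearity of the risk in $\Gn$, and not on normality. The risk is
indeed linear for a rule that applies a fixed function to each observation, but a
rule that learns $G$ is not of this kind. So we ask how much an EB guarantee, by
itself, says about the game.

One direction is known: $\EB_{n-1}\le\CD_n$, see
\citet[Lemma~5 and Proposition~3]{PW21}. Upper bounds on $\CD_n$ have been proved
model by model. For bounded normal means, \citet{JZ09} give
$\CD_n=O((\log n)^5/n)$, while $\EB_n\asymp(\log n/\log\log n)^2/n$ by
\citet{PW21} and \citet{CW26}. More generally, \citet{HNW24} and \citet{LH25}
bound the divergence between the laws of the observations under sampling with and
without replacement, in terms of a $\chi^2$ capacity of the model. These results
all point to the two problems being close. We have not found in the literature a
model in which the rates of $\EB_n$ and $\CD_n$ differ by a power of $n$. A
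related comparison, between PAC and transductive learning, is surveyed by
\citet{Dughmi25}.

The nearest negative result is due to \citet{GPSV23}. They show that testing the
uniformity of the average of several distributions, with one observation from
each, takes quadratically more observations than testing from a random sample.
The reason is that the collisions in the sample can be suppressed, and we use
this idea too. It is not enough by itself. Their property is not linear in the
distribution, whereas we estimate a posterior mean, and the EB rule must succeed
for \emph{every} prior. A diffuse prior suppresses collisions just as well as a
CD opponent does. We overcome this by nesting many secrets, so that a prior can
hide one of them only by making the deeper ones useless to the Bayes rule.

We obtain four results, all for the loss and the bounded target described above.
(i) In every model, $\CD_n\le4\EB_{\lfloor\sqrt n\rfloor}+2/\sqrt n$ for
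$n\ge4$. (ii) Apart from $\EB_{n-1}\le\CD_n$, this is the only constraint on the
exponents: for $0<\alpha<1$, there is a model with $\EB_n\asymp n^{-\alpha}$ and
$\CD_n\asymp n^{-\gamma}$ if and only if $\alpha/2\le\gamma\le\alpha$. (iii) The
EB rate $\log n/n$ guarantees the rate $\log n/\sqrt n$ in the game, and in
general nothing better. In particular it does not imply $\sqrt{\log n/n}$. (iv)
For every $n$ there is a finite model with $\EB_{n-1}=O(n^{-1/2})$ and
$\CD_n\ge1/64$. Our models are built for the purpose and are not normal. They
limit the method, and do not refute its conclusion for normal means.

\section{Nested keys and the empirical Bayes problem}\label{sec:EB}

The model is assembled from finitely or countably many \emph{components}.
Component $k$ has a weight $\pi_k>0$, where $\sum_k\pi_k=1$, and two integers
\begin{equation}\label{UN}
  2\le U_k\le N_k\le U_k^2 .
\end{equation}
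They will be the sample sizes needed to learn the component in the EB and in the
CD problem, respectively. We drop the index $k$ when a single component is
discussed. Put
\begin{equation}\label{sizes}
  L=\lceil e^N\rceil,\qquad h=\lceil5\log_2L\rceil,\qquad
  d_1=NLh+1,\qquad d_{j+1}=(U^2+1)d_j .
\end{equation}
A \emph{key} is a binary string $s$ of length $d_{L+1}$. Strings are treated as
vectors over the field with two elements. Let $s_j$ be the prefix of $s$ of
length $d_j$. Then
\[
  s_{j+1}=(s_j,x_{j,1},\dots,x_{j,U^2}),\qquad j=1,\dots,L,
\]
where each \emph{pad} $x_{j,a}$ is as long as $s_j$. A \emph{tag} is an integer
$a\in\{1,\dots,U^2\}$.

\medskip\noindent
\textbf{The model:} The parameter $\vt$ consists of a sign $t=\pm1$, which is the
target, and of a key $s^k$ and a tag $a^k$ for each component. With probability
$1/2$ each, the observation is a \emph{query} or a \emph{record}, and it shows
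which.

A query is a quadruple $(k,j,u,\xi)$. The component $k$ is drawn according to the
weights $\pi_k$, the level $j$ is uniform on $\{1,\dots,L\}$, and $u$ is a
uniform string of length $d_j$. The sign $\xi$ equals $t(-1)^{u\cdot s_j}$ with
probability $3/4$, and is the opposite sign otherwise.

A record shows $t$, and for every component it shows:
\begin{enumerate}
\item[(a)] the \emph{shares} $x_{j,a}+b\,s_j$, $j=1,\dots,L$, where $b$ is an
unobserved fair bit;
\item[(b)] the \emph{checks} $(\Gamma_j,\Gamma_js_j)$, $j=1,\dots,L$, where
$\Gamma_j$ is a uniform binary $h\times d_j$ matrix;
\item[(c)] with probability $1/(2N)$, the key $s$ itself.
\end{enumerate}
All the random choices are independent, also across components.

\medskip
The shares are the simplest case of secret sharing, cf.\ \citet{Shamir79}: one of
them hides $s_j$, while two that use the same pad may disclose it. The checks are
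a universal hash in the sense of \citet{CW79}. They are long enough to confirm a
guess of $s_j$, and too short to find it.

All our rules return $t$ on a record, so only the queries matter. Fix a prior $G$
and a pair $(k,j)$. For a string $v$ of length $d_j$ let
\[
  \mu=\E_Gt,\qquad w(v)=G(s_j=v),\qquad \tau(v)=\E_G\,t\,\ind(s_j=v),
\]
and let $\chi_v(u,\xi)=\xi(-1)^{u\cdot v}$. Under the uniform law of $(u,\xi)$,
the constant $1$ and the functions $\chi_v$ are orthonormal. Given $\vt$, the
density of $(u,\xi)$ with respect to this law is $1+\frac12t\chi_{s_j}$. Hence
$\delta_G=A/B$, where
\[
  A=\mu+\frac12\sum_vw(v)\chi_v,\qquad
  B=1+\frac12\sum_v\tau(v)\chi_v\in\Bigl[\frac12,\frac32\Bigr],
\]
and $B$ is the marginal density. Let $\psi(A,B)$ be the point of $[-1,1]$ nearest
to $A/\max(B,1/2)$. The function $\psi$ is $2$-Lipschitz in each argument, and
$\delta_G=\psi(A,B)$. Given values $\hat\mu,\hat w,\hat\tau$, we form $\hat A$
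and $\hat B$ by substitution, and use the rule $\hat\delta=\psi(\hat A,\hat B)$.

\begin{proposition}\label{prop:plug}
For fixed $\hat\mu,\hat w,\hat\tau$, the excess risk of $\hat\delta$ over
$\delta_G$, given that the observation is a query with indices $(k,j)$, is at
most $4$, and also at most
\[
  12(\hat\mu-\mu)^2
  +3\sum_v\bigl\{(\hat w(v)-w(v))^2+(\hat\tau(v)-\tau(v))^2\bigr\}.
\]
\end{proposition}

\begin{proof}
The excess risk is the mean of $B(\hat\delta-\delta_G)^2$ under the uniform law.
We have $B\le3/2$, and $(\hat\delta-\delta_G)^2$ is at most $4$ and at most
$8(\hat A-A)^2+8(\hat B-B)^2$. Now use the orthonormality.
\end{proof}

Suppose that we have $m$ past observations. Let $e_k$ be the expected excess risk
given that the current observation is a query to component $k$. Then $e_k\le4$,
and the regret is $\frac12\sum_k\pi_ke_k$. We always take $\hat\mu$ to be $2/m$
times the sum of the signs of the past records, so that
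$\E(\hat\mu-\mu)^2\le2/m$. For $w$ and $\tau$ we have two estimators.

The \emph{direct} estimator uses only the records that show the key. An
observation is of this kind with probability $1/(4N)$. Let $\hat w(v)$ be $4N/m$
times the number of such records with $s_j=v$, and let $\hat\tau(v)$ be the same
with each record counted with its sign. Both are unbiased, with variance at most
$4Nw(v)/m$. By Proposition~\ref{prop:plug},
\begin{equation}\label{direct}
  e_k\le\frac{24}m+\frac{24N}m\le\frac{36N}m .
\end{equation}

The \emph{collision} estimator is for $m\le L$. Let $S_j$ be the set of all sums
of the level $j$ shares of two past records, so that $|S_j|\le m^2$. Say that a
record \emph{accepts} $v$ if $\Gamma_jv$ equals its check value $\Gamma_js_j$.
For $v\in S_j$, let $\hat w(v)$ be $2/m$ times the number of records that accept
$v$, and let $\hat\tau(v)$ be the signed version. For $v\notin S_j$ both are $0$.

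Let $F$ be the event that, at some level $j$, some record accepts a string
$v\in S_j$ that is not its own $s_j$. The sets $S_j$ do not depend on the
matrices, and a given wrong string is accepted with probability $2^{-h}$. Hence
\[
  \Prob(F)\le L\cdot m\cdot m^2\cdot2^{-h}\le1/L\le1/m .
\]
Let $\tilde w(v)$ be $2/m$ times the number of past records with $s_j=v$, and let
$\tilde\tau(v)$ be the signed version. These unobserved quantities are unbiased,
with variance at most $2w(v)/m$. Outside $F$ we have
$(\hat w,\hat\tau)=(\tilde w,\tilde\tau)$ on $S_j$. Since $|\tau|\le w$,
Proposition~\ref{prop:plug} gives
\begin{equation}\label{coll}
  e_k\le\frac4m+\frac{24}m+\frac{12}m
  +\frac6L\sum_{j=1}^L\sum_vw(v)^2\,\Prob(v\notin S_j),
\end{equation}
where the inner sum is over the strings of length $d_j$.

It remains to bound the last term, and here the nesting is used. Call $v'$ a
\emph{child} of $v$ if $v'$ has length $d_{j+1}$ and begins with $v$, and put
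$w(v')=G(s_{j+1}=v')$. If two records have $s_{j+1}=v'$, the same tag and
different bits $b$, then their level $j$ shares sum to $v$. The number $\ell$ of
past records with $s_{j+1}=v'$ is binomial with parameters $m$ and $w(v')/2$.
Given $\ell$, their tags are i.i.d., and their bits are fair and independent of
the tags. By Lemma~\ref{lem:birthday} in the Appendix, for every child with
$w(v')>0$,
\begin{equation}\label{miss}
  \Prob(v\notin S_j)\le\E\frac{5U}{2(\ell+1)}\le\frac{5U}{m\,w(v')} .
\end{equation}
Summing over the children of $v$, and using $w(v)^2\ge\sum_{v'}w(v')^2$, we get
\[
  w(v)^2\,\Prob(v\notin S_j)
  \le\Bigl(w(v)^2-\sum_{v'}w(v')^2\Bigr)+\frac{5U}m\sum_{v'}w(v').
\]
Now sum over $v$ and $j$. The first term telescopes across the levels, to a total
of at most $1$. The second contributes $5U/m$ at each level. Therefore, for
$m\le L$,
\begin{equation}\label{coll2}
  e_k\le\frac{40}m+\frac6L+\frac{30U}m\le\frac{53U}m .
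\end{equation}

For each component we use the collision estimator if $m\le L$ and the direct
estimator otherwise. In the second case $N<\log m$ by \eqref{sizes}. Combining
\eqref{direct} and \eqref{coll2}, we have proved:

\begin{theorem}\label{thm:EB}
In the model of this section, for every $m\ge2$,
\[
  \EB_m\le18\,\frac{\log m}m+27\sum_k\pi_k\min\Bigl(1,\frac{U_k}m\Bigr).
\]
\end{theorem}

\begin{remark}
A prior can hide $s_j$ from the collision estimator, by keeping it fixed and
drawing the rest of the key at random. But then the shorter prefixes are
disclosed by collisions, and the longer ones are so diffuse that the Bayes rule
gains almost nothing from them. The statistician loses one level out of $L$. The
telescoping sum shows that no other prior does better than this by more than
$O(U/m)$.
\end{remark}

\section{Nested keys and the compound decision problem}\label{sec:CD}

When independence is not required, Nature can keep the whole key fixed, so that
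all $L$ levels matter, and still never use a pad twice. We show that the
statistician is then left with almost no knowledge of the key.

Let $s=(s^k)$ be a choice of one key for each component. Let $G_s$ be the prior
under which the keys equal $s$, the sign is fair, the tags are uniform, and the
sign and the tags are all independent. Its Bayes rule $\delta_s$ returns $t$ on a
record and $\frac12\xi(-1)^{u\cdot s^k_j}$ on a query. This rule has risk $3/8$
at every $\vt$ whose keys are $s$. So $R(G_s)=3/8$, and $R(\Gn)\le3/8$ whenever
all the $\vt_i$ have the same keys.

Consider observations $Y_0,\dots,Y_\nu$ whose parameters have the same keys $s$.
Let the signs be independent and fair. Let the tags be independent of the signs,
with any joint law that does not depend on $s$. Given $s$ and all the
observations, the conditional mean of $t_0$ is $\delta_s(Y_0)$. Thus any estimate
$\hat t_0$ satisfies
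\begin{equation}\label{excess}
  \E_s(\hat t_0-t_0)^2-\frac38=\E_s\bigl(\hat t_0-\delta_s(Y_0)\bigr)^2
  \ge\frac12\sum_k\pi_kZ_k(s),
\end{equation}
where $Z_k(s)\in[0,4]$ is the conditional mean of
$(\hat t_0-\delta_s(Y_0))^2$ given that $Y_0$ is a query to component $k$.

\begin{lemma}\label{lem:hide}
In this setting, draw the keys independently and uniformly. Suppose that
$\nu\le N_k$. Let $p_k$ be the probability that $Y_1,\dots,Y_\nu$ have distinct
tags in component $k$ and that none of them shows $s^k$. Then
$\E Z_k(s)\ge p_k/8$.
\end{lemma}

\begin{proof}
The sign $\xi$ of a query is fair given the keys and all the other data, because
the corresponding $t$ is fair and enters nowhere else. So the queries are
independent of the keys and the records. Let $\mathcal R$ be the records among
$Y_1,\dots,Y_\nu$. If $Y_0=(k,j,u,\xi)$, the conditional variance of
$\delta_s(Y_0)$ given the data is
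\[
  \frac14-\frac14\Bigl(\sum_v\Prob(s^k_j=v\mid\mathcal R)(-1)^{u\cdot v}\Bigr)^2 .
\]
The average of the square over $u$ is $\sum_v\Prob(s^k_j=v\mid\mathcal R)^2$.
This is at most $\max_v\Prob(s^k_1=v\mid\mathcal R)$, since $s^k_j$ determines
$s^k_1$. Hence $\E Z_k(s)\ge(1-\rho)/4$, where $\rho$ is the largest probability
of guessing $s^k_1$ from $\mathcal R$.

To bound $\rho$, condition on the tags, the signs, the bits $b$, which
observations are records, which records show the key, and everything that belongs
to the other components. The key $s^k$ remains uniform. With probability $p_k$
the tags are distinct and the key is not shown. Suppose that this is so, and drop
the index $k$.

The shares of the levels below $j$ are functions of $s_j$. Given $s_j$, the pads
$x_{j,a}$ are independent and uniform, and no two records use the same one. So
the level $j$ shares are independent and uniform given $s_1$ and the shares of
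the lower levels. By induction on $j$, the collection of all the shares is
independent of $s_1$.

Let $Q$ be the law obtained by replacing each check value by an independent
uniform string of length $h$. Under $Q$ the records are independent of $s_1$, and
a guess is correct with probability $2^{-d_1}$. There are at most $\nu L$ checks,
so the true joint law of the key and the records has density at most $2^{\nu Lh}$
with respect to $Q$. A guess is therefore correct with probability at most
$2^{\nu Lh-d_1}\le1/2$, by \eqref{sizes}. Thus $1-\rho\ge p_k/2$.
\end{proof}

The obvious choice for Nature is to give the $n$ observations distinct tags. A
small change, familiar from the theory of hashing, makes the tags pairwise
independent as well. Let $T=U_k^2$. If $n\le T$, then with probability $1/T$ give
all the observations one uniformly drawn tag, and otherwise draw the tags without
replacement. Any two tags then take any given pair of values with probability
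$1/T^2$. If $n>T$, draw the tags independently. Do this independently for each
component, draw independent fair signs, and use the keys $s$ throughout. We call
this strategy $\Lambda_{n,s}$. Under it, $\vt_1,\dots,\vt_n$ are exchangeable and
pairwise independent, and each has the law $G_s$.

\begin{theorem}\label{thm:CD}
In the model of Section~\ref{sec:EB}, for all $m,n\ge2$,
\begin{equation}\label{bounds}
  \EB_m\ge\frac1{64}\sum_{k:\,U_k\ge m}\pi_k,\qquad
  \frac1{64}\sum_{k:\,N_k\ge n}\pi_k\le\CD_n
  \le34\sum_k\pi_k\min\Bigl(1,\frac{N_k}n\Bigr).
\end{equation}
The lower bound on $\CD_n$ is also a lower bound on
$\sup_s\{\E\loss-R(G_s)\}$ for every rule, where the expectation is under
$\Lambda_{n,s}$. Moreover, let $\mathcal K$ be an infinite set of components with
distinct values $N_k$. For every sequence of rules there is a single $s$ such
that, for infinitely many $k\in\mathcal K$, the strategy $\Lambda_{n,s}$ with
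$n=N_k$ gives $\E\loss-R(G_s)\ge\pi_k/64$.
\end{theorem}

\begin{proof}
For the EB problem take the prior $G_s$ with uniform keys, and $\nu=m$. If
$m\le U_k$, then by \eqref{UN},
\[
  p_k\ge1-\frac{m^2}{2U_k^2}-\frac m{4N_k}\ge\frac14 .
\]
The first bound follows from \eqref{excess} and Lemma~\ref{lem:hide}.

For the CD problem take $\Lambda_{n,s}$ with uniform keys. Apply \eqref{excess}
to each of the $n$ coordinates, with $\nu=n-1$, and let $\bar Z_k(s)$ be the
average of the $n$ resulting values of $Z_k(s)$. If $n\le N_k$, then $n\le U_k^2$
and $p_k\ge1-U_k^{-2}-1/4\ge1/2$. Hence
\[
  \E_s\loss-\frac38\ge\frac12\sum_k\pi_k\bar Z_k(s),\qquad
  \E\bar Z_k(s)\ge\frac1{16}\quad\text{if }N_k\ge n .
\]
Since $R(\Gn)\le R(G_s)=3/8$, both forms of the lower bound follow. For the last
assertion, evaluate $\bar Z_k$ at $n=N_k$. These variables lie in $[0,4]$, so
Fatou's lemma gives $\E\limsup_{k\in\mathcal K}\bar Z_k(s)\ge1/16$. For some $s$,
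therefore, $\bar Z_k(s)\ge1/32$ for infinitely many $k\in\mathcal K$.

For the upper bound fix $\vt_{[n]}$ and let $G=\Gn$. Let $\hat\delta$ be the rule
based on the direct estimator, with $m=n$, computed from an independent replicate
of $Y_{[n]}$. The estimates $\hat\mu,\hat w,\hat\tau$ are sums of independent
terms, they are unbiased for the values under $G$, and they obey the same
variance bounds as before. By \eqref{direct}, the average risk of
$\hat\delta(Y_i)$ is at most $R(G)+18\sum_k\pi_k\min(1,N_k/n)$.

The statistician has no replicate. For coordinate $i$ he uses the same sums,
computed from $Y_{[n]}$ with the $i$th term omitted. This has the same risk as
omitting the $i$th term of the replicate. The omission changes $\hat\mu$ by $2/n$
with probability $1/2$. With probability $1/(4N)$ it also changes, at each level,
one value of $\hat w$ and one of $\hat\tau$ by $4N/n$. So at any query the
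expected absolute changes of $\hat A$ and $\hat B$ sum to at most $2/n$. Since
$\psi$ is $2$-Lipschitz and the loss is $4$-Lipschitz, the risk changes by at
most $16/n$. Finally, $1/n\le\sum_k\pi_k\min(1,N_k/n)$.
\end{proof}

In short, a component is learned from about $U_k$ observations when the
parameters are a random sample, and only from about $N_k$ observations when they
are not. We are free to take $N_k$ anywhere between $U_k$ and $U_k^2$.

\section{The price of the game}\label{sec:game}

We return to a general model, and to the game of \citet{Ritov23}.

\medskip\noindent
\textbf{The game:} Nature selects a prior $G$ and a law for $\vt_{[n]}$ under
which $\E\Gn=G$. The statistician selects a rule, knowing neither. He pays
$\E\loss-R(G)$.

\medskip
Subtracting $R(G)$ needs no oracle. It is the value of the game in which $G$ is
announced, since $\delta_G$ has risk $R(G)$ against every permitted law, and
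nothing does better against a random sample.

The minimax payment is exactly $\CD_n$. It is at least $\CD_n$ because Nature may
use a fixed $\vt_{[n]}$, with $G=\Gn$. Conversely, suppose that a rule has CD
regret at most $\varepsilon$. At every $\vt_{[n]}$ its risk is then at most
$\varepsilon$ plus the average risk of $\delta_G$ at $\vt_1,\dots,\vt_n$, and
this average has mean $R(G)$.

The part of the transfer that holds in every model is the following. The left
inequality is that of \citet{PW21}. The right one is an elementary consequence of
the birthday comparison between sampling with and without replacement, cf.\
\citet{DF80}.

\begin{theorem}\label{thm:general}
In every model, for $n\ge4$,
\[
  \EB_{n-1}\le\CD_n\le4\,\EB_{\lfloor\sqrt n\rfloor}+\frac2{\sqrt n}.
\]
\end{theorem}

\begin{proof}
Randomized rules may be used, since averaging out the randomization does not
increase the risk. A random sample is permitted in the game. So a CD rule becomes
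an EB rule with no larger regret if we insert the current observation at a
uniformly random position among the $n-1$ past ones. This gives the left
inequality.

Let $m=\lfloor\sqrt n\rfloor\le n/2$, and let $\Delta$ be an EB rule for $m$ past
observations with regret at most $\varepsilon$. To estimate $t_i$, draw a list
$I$ of $m$ distinct indices other than $i$, and use $\Delta(Y_I;Y_i)$. Fix
$\vt_{[n]}$ and let $G=\Gn$. With $Y\sim P_{\vt_i}$ put
\[
  \lambda_i=\E\bigl(\delta_G(Y)-t_i\bigr)^2,\qquad
  g_i(z)=\E\bigl(\Delta(z;Y)-t_i\bigr)^2-\lambda_i,\qquad
  r(z)=\frac1n\sum_{i=1}^ng_i(z).
\]
Then $g_i\ge-\lambda_i$, the average of the $\lambda_i$ is $R(G)\le1$, and
$r\ge0$ because $\delta_G$ is the Bayes rule. Now let $I$ be uniform among all
lists of $m$ distinct indices. The CD regret of our rule is
\[
  \E\,\frac1{n-m}\sum_{i\notin I}g_i(Y_I)
  \le\frac{n\,\E r(Y_I)+\E\sum_{i\in I}\lambda_i}{n-m}
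  \le2\,\E r(Y_I)+\frac{2m}n .
\]
A random sample from $G$ is obtained by drawing $m$ indices with replacement, and
for such a sample the mean of $r$ is at most $\varepsilon$. The indices are
distinct with probability at least $1-m^2/(2n)\ge1/2$, and on that event the
observations are distributed as $Y_I$. Since $r\ge0$, we get
$\E r(Y_I)\le2\varepsilon$.
\end{proof}

The rule in this proof learns from only $\sqrt n$ of the observations, which
looks wasteful. Our main result is that the rate it gives cannot be improved.

\begin{theorem}\label{thm:main}
Let $0<\alpha<1$. There is a model, not depending on $n$, with
\[
  \EB_n\asymp n^{-\alpha}\qquad\text{and}\qquad\CD_n\asymp n^{-\gamma}
\]
if and only if $\alpha/2\le\gamma\le\alpha$. The target can be taken to be a
sign, and the minimax payment in the game remains of order $n^{-\gamma}$ if
Nature is limited to exchangeable, pairwise independent parameters.
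\end{theorem}

\begin{proof}
The condition is necessary by Theorem~\ref{thm:general}. If it holds, take
\[
  U_k=2^k,\qquad N_k=\lceil2^{k\alpha/\gamma}\rceil,\qquad
  \pi_k\propto2^{-k\alpha},\qquad k=1,2,\dots
\]
Then \eqref{UN} holds, since $1\le\alpha/\gamma\le2$. The sequences $U_k$ and
$N_k$ grow geometrically, $\pi_k\asymp U_k^{-\alpha}\asymp N_k^{-\gamma}$, and
both exponents are less than $1$. So the two bounds on $\EB_m$ in
Theorems~\ref{thm:EB} and~\ref{thm:CD} are of order $m^{-\alpha}$, and the two
bounds on $\CD_n$ in Theorem~\ref{thm:CD} are of order $n^{-\gamma}$.
\end{proof}

We can also state the result at the EB rate considered by \citet{Ritov23}, and at
a single sample size.

\begin{theorem}\label{thm:log}
\textup{(a)} If $\EB_n=O(\log n/n)$, then $\CD_n=O(\log n/\sqrt n)$. There are a
model and a constant $c>0$ with $\EB_n=O(\log n/n)$ and $\CD_n\ge c/\sqrt n$ for
all $n\ge2$, and with the following property. For every sequence of rules there
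is a fixed prior $G$ such that, for infinitely many $n$, some exchangeable and
pairwise independent $\vt_{[n]}$ with marginal law $G$ gives
\[
  \E\loss\ge R(G)+c\,\frac{\log n}{\sqrt n}.
\]

\textup{(b)} For every $n\ge2$ there is a model with finite parameter and sample
spaces such that $\CD_n\ge1/64$, while
$\EB_m\le(27\lceil\sqrt n\,\rceil+18\log m)/m$ for all $m\ge2$.
\end{theorem}

\begin{proof}
The first claim of (a) follows from Theorem~\ref{thm:general}. For the rest, let
$\mathcal K$ be the set of powers of $2$. Put $\omega_k=k$ for $k\in\mathcal K$,
and $\omega_k=1$ otherwise. Take $U_k=2^k$, $N_k=4^k$ and
$\pi_k\propto\omega_k2^{-k}$. The normalizing sum lies between $1$ and $2$. With
$K=\lfloor\log_2m\rfloor$,
\[
  \sum_k\pi_k\min\Bigl(1,\frac{2^k}m\Bigr)
  \le\frac1m\sum_{k\le K}\omega_k+\sum_{k>K}k2^{-k}
  \le\frac{3K}m+(K+2)2^{-K}=O\Bigl(\frac{\log m}m\Bigr),
\]
so Theorem~\ref{thm:EB} gives the EB rate. We have $\pi_k\ge N_k^{-1/2}/2$ for
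all $k$, and $\pi_k\ge kN_k^{-1/2}/2$ for $k\in\mathcal K$. The two lower bounds
now follow from Theorem~\ref{thm:CD}.

For (b), use a single component, with $N=n$ and $U=\lceil\sqrt n\,\rceil$.
\end{proof}

\begin{remark}
The permutation invariant oracle of \citet{GR09} has risk at most $R(\Gn)$. Our
lower bounds on $\CD_n$ therefore hold for the regret against that oracle too.
\end{remark}

\begin{remark}
The keys in \eqref{sizes} are extremely long, and a record in the models of
Theorems~\ref{thm:main} and~\ref{thm:log}(a) is an infinite sequence of bits. We
make no claim about models of moderate size. We also leave open whether a fixed
model with $\EB_n=O(1/n)$, with no logarithm, can have a polynomially slower CD
rate.
\end{remark}

To conclude, the game does justify the benchmark $R(G)$ without an oracle. But a
random sample is least favorable only against a statistician who knows $G$.
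Against one who must learn it, Nature may do far better, and a model-free
transfer from the EB problem must pay with the square root of the sample size.
Any better CD rate, such as the one known for normal means, has to come from the
model itself.

\appendix
\section{A birthday problem with two colors}

\begin{lemma}\label{lem:birthday}
Let $U\ge2$ be an integer and $\ell\ge0$. Let $a_1,\dots,a_\ell$ be i.i.d., with
any law on a set of $U^2$ points, and let $b_1,\dots,b_\ell$ be independent fair
bits, independent of the $a_i$. The probability that there is no pair $i,i'$ with
$a_i=a_{i'}$ and $b_i\ne b_{i'}$ is at most $5U/\{2(\ell+1)\}$.
\end{lemma}

\begin{proof}
Consider a group of $2U\le U^2$ indices. The probability that its $a_i$ are all
distinct is $(2U)!$ times an elementary symmetric function of the point
probabilities. By Maclaurin's inequality it is largest for the uniform law, so it
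is at most
\[
  \prod_{i<2U}\Bigl(1-\frac i{U^2}\Bigr)\le e^{-(2-1/U)}\le e^{-3/2}<\frac14 .
\]
If they are not distinct, the first matching pair has different bits with
probability $1/2$. So the group contains a pair of the required kind with
probability at least $3/8$. There are $q=\lfloor\ell/(2U)\rfloor$ disjoint
groups, and all of them fail with probability at most
$(5/8)^q\le5/\{4(q+1)\}$. Finally, $q+1\ge(\ell+1)/(2U)$.
\end{proof}

In \eqref{miss} we also used that a binomial variable $\ell$ with parameters $m$
and $p>0$ satisfies
$\E(\ell+1)^{-1}=\{1-(1-p)^{m+1}\}/\{(m+1)p\}\le1/(mp)$.

\begin{thebibliography}{99}

\bibitem[Carter and Wegman(1979)]{CW79}
Carter, J.~L. and Wegman, M.~N. (1979). Universal classes of hash functions.
\emph{J. Comput. System Sci.} \textbf{18} 143--154.

\bibitem[Chen and Wu(2026)]{CW26}
Chen, J. and Wu, Y. (2026). Sharp regret--Hellinger bounds and optimal rates for
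Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

\bibitem[Diaconis and Freedman(1980)]{DF80}
Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences.
\emph{Ann. Probab.} \textbf{8} 745--764.

\bibitem[Dughmi(2025)]{Dughmi25}
Dughmi, S. (2025). PAC learning is just bipartite matching (sort of).
arXiv:2502.00607.

\bibitem[Garg et~al.(2023)]{GPSV23}
Garg, S., Pabbaraju, C., Shiragur, K. and Valiant, G. (2023). Testing with
non-identically distributed samples. arXiv:2311.11194.

\bibitem[Greenshtein and Ritov(2009)]{GR09}
Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions
for the compound decision problem. In \emph{Optimality: The Third Erich L.
Lehmann Symposium}. IMS Lecture Notes--Monograph Series \textbf{57} 266--275.

\bibitem[Han and Niles-Weed(2024)]{HNW24}
Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation
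mixtures. arXiv:2408.09341.

\bibitem[Jiang and Zhang(2009)]{JZ09}
Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes
estimation of normal means. \emph{Ann. Statist.} \textbf{37} 1647--1684.

\bibitem[Liang and Han(2025)]{LH25}
Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures
and permutation-invariant decisions. arXiv:2509.12584.

\bibitem[Polyanskiy and Wu(2021)]{PW21}
Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and
compound decision problems. arXiv:2109.03943.

\bibitem[Ritov(2023)]{Ritov23}
Ritov, Y. (2023). No need for an oracle: the nonparametric maximum likelihood
decision in the compound decision problem is minimax. arXiv:2309.11401.

\bibitem[Robbins(1951)]{Robbins51}
Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical
decision problems. In \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}
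131--148.

\bibitem[Robbins(1956)]{Robbins56}
Robbins, H. (1956). An empirical Bayes approach to statistics. In \emph{Proc.
Third Berkeley Symp. Math. Statist. Probab.} \textbf{1} 157--163.

\bibitem[Shamir(1979)]{Shamir79}
Shamir, A. (1979). How to share a secret. \emph{Comm. ACM} \textbf{22} 612--613.

\end{thebibliography}

\end{document}
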